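# A Short Proof of the Ergodic $O(1/n)$ Convergence Rate of the Auxiliary Problem Principle for Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ren and Chen showed that the auxiliary problem principle for two-block convex programs with a linear coupling constraint has an ergodic $O(1/n)$ rate, measured by the gap of a variational inequality. We derive their theorem from one slope computation, Jensen's inequality and the expansion of the square of a sum. We assume only that the subproblems have minimizers and that the auxiliary and penalty parameters satisfy $\beta\ge 2c>0$. The same computation lowers their factor $1/(2(n+1))$ to $1/(2(n+2))$, the value known for the proximal point method, and an example attains it.

**Keywords:** auxiliary problem principle; variational inequality; ergodic convergence rate

## 1. Introduction

Cohen's auxiliary problem principle (APP) [1] splits a coupled optimization problem into parts that can be solved in parallel. In multi-area economic dispatch it is applied to the model

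$$\min\{f(x_1)+g(x_2)\mid Ax_1+Bx_2=b,\ x_1\in\Omega_1,\ x_2\in\Omega_2\}. \tag{1}$$

Here $f:\mathbb R^p\to\mathbb R$ and $g:\mathbb R^q\to\mathbb R$ are convex, the sets $\Omega_1\subseteq\mathbb R^p$ and $\Omega_2\subseteq\mathbb R^q$ are closed and convex, and $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{m\times q}$, $b\in\mathbb R^m$ are arbitrary.

Write $r=Ax_1+Bx_2-b$ for the residual, and likewise $r^k$ and $r'$ for the residuals of $(x_1^k,x_2^k)$ and $(x_1',x_2')$. From any initial point, APP with parameters $\beta$ and $c>0$ computes

$$x_1^{k+1}\in\arg\min_{x_1\in\Omega_1}\Big\{f(x_1)+\tfrac\beta2\|Ax_1\|^2-\beta\langle Ax_1,Ax_1^k\rangle-\langle\lambda^k-cr^k,Ax_1\rangle\Big\}, \tag{2}$$

$$x_2^{k+1}\in\arg\min_{x_2\in\Omega_2}\Big\{g(x_2)+\tfrac\beta2\|Bx_2\|^2-\beta\langle Bx_2,Bx_2^k\rangle-\langle\lambda^k-cr^k,Bx_2\rangle\Big\}, \tag{3}$$

$$\lambda^{k+1}=\lambda^k-cr^{k+1}. \tag{4}$$

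The scheme presupposes that these minimizers exist. If there are several, any of them may be chosen.

Rates for such schemes are usually obtained through the proximal point method, which Rockafellar linked to multiplier methods in 1976 [2]. In 2012, He and Yuan used variational inequalities to prove an ergodic $O(1/n)$ rate for the alternating direction method [3]. Ren and Chen carried that approach over to APP in 2016 [4]. In 2019, Gu and Yang found the optimal ergodic constant for the relaxed proximal point method [5], and Bousselmi, Hendrickx and Glineur later found it for the Chambolle–Pock method [6]. The simplest earlier argument known to us is the four-line proof given by Lu and Yang in 2023 [7]. It applies to any method, including APP, once the method has been rewritten as a proximal point inclusion with a positive semidefinite matrix.

Our purpose is to give a more direct proof of the theorem of [4]. In the notation of that paper, put $u=(x_1,x_2)$, $w=(u,\lambda)$, $W=\Omega_1\times\Omega_2\times\mathbb R^m$, $\theta(u)=f(x_1)+g(x_2)$, and

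$$F(w)=\begin{pmatrix}-A^T\lambda\\-B^T\lambda\\ r\end{pmatrix},\qquad M=\begin{pmatrix}(\beta-c)A^TA&-cA^TB&0\\-cB^TA&(\beta-c)B^TB&0\\0&0&\frac1cI\end{pmatrix}. \tag{5}$$

We write $\langle w,w'\rangle_M=w^TMw'$ and $\|w\|_M^2=w^TMw$, and define the gap

$$G(w',w)=\theta(u')-\theta(u)+(w'-w)^TF(w). \tag{6}$$

The variational inequality (VI) associated with (1) asks for $w^*\in W$ such that $G(w,w^*)\ge0$ for all $w\in W$. The main result of Ren and Chen [4, Lemma 6] states that, for $\beta>2c$ and $n\ge1$,

$$G(\tilde w_n,w)\le\frac{\|w-w^0\|_M^2}{2(n+1)}\quad\forall w\in W,\qquad\text{where }\ \tilde w_n=\frac1{n+1}\sum_{k=0}^nw^{k+1}. \tag{7}$$

We prove this by appending the test point to the trajectory, which gives a path $w^0,w^1,\dots,w^{n+1},w$. The gap of each iterate is at most the product of the step just taken with the sum of all later steps. These products are exactly the cross terms of $\frac12\|w^0-w\|_M^2$.

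This makes several parts of [4] unnecessary: the reformulation of the subproblems, the four-point identity, the distance recursion and the cited description of the solution set. It also removes two stages from the route through [7]:

- That route turns the subproblems into a subdifferential inclusion and then turns the inclusion back into an inequality for function values. We read the inequality directly from (2)–(4).
- That route converts the inequality at each iteration into a recursion for squared distances and telescopes the recursion. We expand a single square.

The proof in [7] is already short, so the saving over it is modest. Both proofs use Jensen's inequality and the known one-step inequality (11), which we prove in full, and the two summations are algebraically equivalent. The expansion of a square is also a familiar way to compute the regret of gradient descent with linear losses. Our contribution is the shorter arrangement, in which the optimal constant costs only one more line.

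## 2. The One-Step Analysis of APP

This section bounds the gap of a single iterate. Multiplying out (5) and (6) gives

$$G(w',w)=\theta(u')-\theta(u)+\langle\lambda',r\rangle-\langle\lambda,r'\rangle, \tag{8}$$

$$\langle w,w'\rangle_M=\beta\langle Ax_1,Ax_1'\rangle+\beta\langle Bx_2,Bx_2'\rangle-c\langle Ax_1+Bx_2,Ax_1'+Bx_2'\rangle+\tfrac1c\langle\lambda,\lambda'\rangle. \tag{9}$$

For $\beta\ge2c>0$, the matrix $M$ is positive semidefinite by the following identity, also noted in [4]:

$$\|w\|_M^2=(\beta-2c)\big(\|Ax_1\|^2+\|Bx_2\|^2\big)+c\|Ax_1-Bx_2\|^2+\tfrac1c\|\lambda\|^2. \tag{10}$$

**Lemma 1.** *Every sequence $\{w^k\}$ satisfying (2)–(4) obeys*

$$G(w^{k+1},w)\le\langle w^k-w^{k+1},\,w^{k+1}-w\rangle_M\qquad\forall w\in W. \tag{11}$$

**Proof of Lemma 1.** Put

$$S=\beta\langle A(x_1^k-x_1^{k+1}),A(x_1^{k+1}-x_1)\rangle+\beta\langle B(x_2^k-x_2^{k+1}),B(x_2^{k+1}-x_2)\rangle.$$

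By (9) and (4), the right side of (11) equals

$$S-c\langle r^k-r^{k+1},r^{k+1}-r\rangle+\langle r^{k+1},\lambda^{k+1}-\lambda\rangle.$$

Subtract $G(w^{k+1},w)$, as given by (8), and use $\lambda^{k+1}+cr^{k+1}=\lambda^k$. The difference is

$$\Delta=\theta(u)-\theta(u^{k+1})+S+\langle\lambda^k-cr^k,\,r^{k+1}-r\rangle. \tag{12}$$

Now move from $u^{k+1}$ to $u^{k+1}+t(u-u^{k+1})\in\Omega_1\times\Omega_2$, where $0<t\le1$, and consider the sum of the objectives in (2) and (3). Its convex part $\theta$ changes by at most $t(\theta(u)-\theta(u^{k+1}))$. The rest is quadratic in $t$, and its slope at $t=0$ is the sum of the last two terms of (12). The total change is therefore at most $t\Delta+O(t^2)$. It is nonnegative because $u^{k+1}$ is a minimizer, so $\Delta\ge0$. □

## 3. The Convergence Rate Analysis of APP

This section sums (11) along the trajectory.

**Theorem 1.** *Let $\beta\ge2c>0$, let $\{w^k\}$ satisfy (2)–(4) for the convex problem (1), and let $\tilde w_n$ be the average defined in (7). For every $n\ge0$ and every $w\in W$,*

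$$\theta(\tilde u_n)-\theta(u)+(\tilde w_n-w)^TF(w)\le\frac{\|w-w^0\|_M^2}{2(n+2)}. \tag{13}$$

*In particular, (7) holds.*

**Proof of Theorem 1.** Put $d_k=w^k-w^{k+1}$ for $0\le k\le n$, and $d_{n+1}=w^{n+1}-w$. Then $w^{k+1}-w=\sum_{j>k}d_j$ and $w^0-w=\sum_jd_j$. Convexity of $G(\cdot,w)$, Lemma 1 and the expansion of $\|\sum_jd_j\|_M^2$ give, in this order,

$$(n+1)\,G(\tilde w_n,w)\le\sum_{k=0}^nG(w^{k+1},w)\le\sum_{0\le k<j\le n+1}\langle d_k,d_j\rangle_M=\frac12\|w^0-w\|_M^2-\frac12\sum_{k=0}^{n+1}\|d_k\|_M^2. \tag{14}$$

The last sum is nonnegative by (10), which proves (7). By the Cauchy–Schwarz inequality it is at least $\|w^0-w\|_M^2/(n+2)$, which proves (13). □

To read (13) as a convergence rate, note from (8) that $G(w',w)=-G(w,w')$. Hence a point $\tilde w\in W$ solves the VI exactly when $G(\tilde w,w)\le0$ for all $w\in W$. This is the characterization that [4] quotes from [3]. The average $\tilde w_n$ lies in $W$ by convexity. By Theorem 1 it meets this condition up to an error $O(1/n)$, uniformly for $w$ in any bounded subset of $W$.

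The contraction inequality of [4, Lemma 2] also follows. If $w^*$ solves the VI, then the left side of (14) is nonnegative at $w=w^*$. Taking $n=0$, with $w^k$ as the initial point, yields

$$\|w^{k+1}-w^*\|_M^2+\|w^k-w^{k+1}\|_M^2\le\|w^k-w^*\|_M^2. \tag{15}$$

## 4. Numerical Example

This section gives an instance, computable by hand, in which (13) is an equality. It adapts the constant-speed example of Gu and Yang [5] to APP. Fix $n\ge0$ and $\beta\ge2c>0$, and consider

$$\min\{\beta x_1+\beta x_2\mid x_1-x_2=0,\ x_1\ge0,\ x_2\ge0\},\qquad w^0=(n+2,\,n+2,\,0). \tag{16}$$

Suppose that $w^k=(s,s,0)$ with $s\ge1$. Both subproblems then minimize $\beta x+\frac\beta2x^2-\beta sx$ over $x\ge0$, so $w^{k+1}=(s-1,s-1,0)$. It follows that $\tilde w_n=\frac12w^0$. At the solution $w=0$, formulas (8) and (9) give

$$G(\tilde w_n,0)=\beta(n+2),\qquad\|w^0\|_M^2=2\beta(n+2)^2. \tag{17}$$

Thus, for each $n$ and each admissible pair $(\beta,c)$, the factor in (13) is the smallest one valid for all problems (1) and all initial points.

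## 5. Conclusions

When $\beta\ge2c>0$ and the subproblems have minimizers, the ergodic $O(1/n)$ gap bound for APP on problem (1) follows from the slope computation (12) and the single chain (14). No smoothness, rank condition or existence of a solution is required, and the same chain gives the optimal factor $1/(2(n+2))$.

## References

1. Cohen, G. Auxiliary problem principle and decomposition of optimization problems. *J. Optim. Theory Appl.* **1980**, *32*, 277–305.
2. Rockafellar, R.T. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* **1976**, *1*, 97–116.
3. He, B.; Yuan, X. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.* **2012**, *50*, 700–709.
4. Ren, Y.; Chen, Z. On the $O(1/n)$ convergence rate of the auxiliary problem principle for separable convex programming and its application to the power systems multi-area economic dispatch problem. *Math. Comput. Appl.* **2016**, *21*.
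5. Gu, G.; Yang, J. On the optimal ergodic sublinear convergence rate of the relaxed proximal point algorithm for variational inequalities. *arXiv* **2019**, arXiv:1905.06030.
6. Bousselmi, N.; Hendrickx, J.M.; Glineur, F. Interpolation conditions for linear operators and applications to performance estimation problems. *arXiv* **2023**, arXiv:2302.08781.
7. Lu, H.; Yang, J. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. *arXiv* **2023**, arXiv:2305.02165.
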